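# Mixed finite-state controllers simulate randomised ones in robust POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust partially observable Markov decision process (RPOMDP), one policy has to perform well in a whole set of models, and this often requires randomisation. A finite-state controller (FSC) can randomise in two ways. A *randomised* FSC tosses coins at every step, while a *mixed* FSC draws a deterministic controller once and then follows it. Van Duijl showed that mixed FSCs of bounded size contain an average optimal policy within their class, by an argument that does not cover randomised FSCs. We ask how much is lost by this restriction.

We show that under static uncertainty only memory is lost, and we determine how much. Suppose a randomised FSC has $k$ memory states and its positive probabilities are at least $p$. Then one mixed FSC, larger by a factor $(8/p)^{k|S|}/\varepsilon^2$ up to polynomial terms, matches its reward within $\varepsilon$. This holds simultaneously for every model with $|S|$ states, for every discount factor, and for average reward. No assumptions on rectangularity, mixing or the transition probabilities are needed. The exponent $k|S|$ is essentially optimal. With somewhat more memory, a single deterministic controller started in a random memory state even achieves relative error $\varepsilon$. Under dynamic uncertainty, no amount of memory suffices.

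## 1 Introduction

In a Markov decision process (MDP), an agent repeatedly picks an action, collects a reward, and moves to a random next state. In a partially observable MDP (POMDP), the agent only receives a signal about that state. In a robust POMDP (RPOMDP), the transition function is also unknown. It is selected from an uncertainty set by an adversary, called nature.

Policies for RPOMDPs are commonly represented by finite-state controllers (FSCs), whose actions and memory updates may be random [2]. Van Duijl [1] works instead with *mixed* FSCs, which are distributions over deterministic FSCs. Theorem 5.4 of [1] gives an average optimal policy within this class, for each memory bound and any uncertainty set. Section 5.2.1 of [1] explains why randomised FSCs are left out: the reward is not convex in their parameters.

This raises the question of whether the best mixed FSCs can compete with randomised ones. There is reason for doubt. A mixed FSC has finitely many possible behaviours and must reuse its randomness forever. An uncertainty set may contain models that react arbitrarily slowly, and such a model can turn a tiny statistical bias into a large change in average reward. Table 1 summarises what is known.

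| Setting | Can randomisation at every step be removed? |
|---|---|
| Unbounded memory, exact | Yes, by Kuhn's theorem [3]. |
| Finite memory, exact | No [4, 5]. |
| Finite memory, one known POMDP, average reward within $\varepsilon$ | Yes, without an explicit memory bound [6]. |
| Finite memory, all models and discount factors at once, within $\varepsilon$ | Yes, with an essentially optimal exponent (Theorems 5.1 and 6.1). |

Table 1: Replacing randomisation at every step by a single initial draw.

### Contributions

We first prove an approximate version of Kuhn's theorem for finite memory. The mixed FSC draws a finite tape of coin tosses and reads it cyclically. The required tape length does not depend on the transition function, the observation function, the rewards or the discount factor. Consequently, as the memory bound grows, the optimal mixed FSCs of [1] approach the best worst-case average reward achievable by randomised FSCs.

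We then show that one fixed tape works for all models, with small *relative* error, if its starting position is random. When the randomised FSC induces a single recurrent class, the average reward is matched without any randomness.

Finally, we prove an exponential lower bound on the memory, and show that static uncertainty is necessary.

### Outline

Section 2 covers earlier work, and Sections 3 and 4 give the background and definitions. Section 5 contains the simulation theorems and Section 6 their limits. Sections 7 and 8 list open questions and conclude.

## 2 Related work

The closest work is on Kuhn's theorem under finite memory. [4] separates several types of randomised finite-memory strategies, and [5] gives the complete classification. In particular, [5] shows that a random initial memory state is strictly weaker than random actions, if the distribution over plays has to be reproduced exactly. We show that this separation disappears for rewards up to $\varepsilon$, uniformly over all finite models of a given size.

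For a single POMDP, [7] shows that deterministic policies are as good as randomised ones when memory is unrestricted. [6] shows that deterministic finite-memory policies are $\varepsilon$-optimal for average reward. These policies, and their memory, depend on the model, so this gives no common controller for an infinite uncertainty set.

In hypothesis testing, [8] shows that randomisation can save an arbitrarily large amount of memory, while [9] bounds the saving by a number of bits that depends on the testing problem. Our bound holds for control problems and is independent of the probabilities in the model.

There are several ways to replace the coins of a finite-state process by a fixed sequence. Universal traversal sequences [10] do so for exploring undirected graphs, and we borrow their idea of finding one good sequence by a union bound. The generator of [11] uses a seed that grows with the running time. Rotor walks [12] need access to the state. [13] shows that probabilistic automata cannot predict normal sequences. This result is asymptotic, and a normal sequence is never periodic, so an FSC cannot generate it on its own.

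Two of our lemmas have recognisable sources. Lemma 5.4 uses level sets and a concave potential, as in the evolving sets method [14]. Lemma 5.5 is a linear counterpart of the entrywise perturbation bound of [15]. To our knowledge, the moment bound in Lemma 5.4 and the simulation theorems are new.

## 3 Preliminaries

### 3.1 Notation

For a finite set $V$, $\Delta(V)$ is the set of distributions on $V$, $\mathbf e_v$ is the point mass at $v$, and $\mathbf 1_B$ is the indicator of $B\subseteq V$. Distributions are row vectors and functions are column vectors, so $\mu f=\sum_v\mu(v)f(v)$. Matrix inequalities are entrywise, and an empty matrix product is the identity. For a random variable $X$ we write $\|X\|_b=(\mathbb E|X|^b)^{1/b}$.

### 3.2 Markov chains and martingales

We use the following facts on finite Markov chains [16]. The expected average reward converges. Its limit equals the limit of the normalised discounted reward as $\gamma\to1$, and is a convex combination of the stationary rewards of the recurrent classes. An irreducible stochastic matrix $M$ has a unique stationary distribution $\mu$, which is positive, and for every $f$ the *Poisson equation* $h-Mh=f-\mu f$ has a solution $h$.

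The next statement is Burkholder's inequality [17] combined with Minkowski's inequality.

**Proposition 3.1.** *If $X_1,\dots,X_L$ are martingale differences and $b\ge2$, then $\|\sum_tX_t\|_b\le (b-1)\big(\sum_t\|X_t\|_b^2\big)^{1/2}$.*

## 4 The Model

### 4.1 Robust POMDPs

**Definition 4.1** (RPOMDP)**.** An RPOMDP is a tuple $(S,A,\mathcal U,r,Z,O,s_0)$, where:

- $S$, $A$ and $Z$ are finite sets of states, actions and observations, and $s_0\in S$ is the initial state.
- $\mathcal U$ is a nonempty set of transition functions $P:S\times A\to\Delta(S)$.
- $r:S\times A\to[0,1]$ is the reward function.
- $O:S\to\Delta(Z)$ is the observation function.

At time $t$ the agent sees $o_t\sim O(s_t)$ and picks $a_t$. Except in Section 6.2, uncertainty is *static*: nature fixes one $P\in\mathcal U$, knowing the agent's policy but not its random draws. For a policy $\pi$ and $\gamma\in(0,1)$, let

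$$J_\gamma(\pi,P)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad J_1(\pi,P)=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}r(s_t,a_t).$$

So $J_1$ is the average reward. A policy is *$\varepsilon$-Blackwell optimal* if it maximises $\inf_{P\in\mathcal U}J_\gamma(\cdot,P)$ up to $\varepsilon$ for all $\gamma<1$ sufficiently close to 1.

### 4.2 Finite-state controllers

**Definition 4.2** (Randomised FSC)**.** A randomised FSC is a tuple $\sigma=(N,q_0,\alpha,\eta)$, where:

- $N$ is a finite set of memory states, and $q_0\in N$ is the initial one.
- $\alpha:N\times Z\to\Delta(A)$ is the action mapping.
- $\eta:N\times Z\times A\to\Delta(N)$ is the memory update.

The FSC is *deterministic* if all these distributions are point masses. As in [1], $\Pi_{FSC_k}$ is the finite set of deterministic FSCs with $k$ memory states. A *mixed FSC* with $k$ memory states is an element $x\in\Delta(\Pi_{FSC_k})$. Since an FSC induces a finite Markov chain, we have $J_\gamma(x,P)=\sum_\pi x(\pi)J_\gamma(\pi,P)$ for all $\gamma\in(0,1]$. For the same reason, $J_1=\lim_{\gamma\to1}J_\gamma$ for both mixed and randomised FSCs.

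A *move* of $\sigma$ is a tuple $e=(q,o,a,q')$ with
$$\lambda(e):=\alpha(a\mid q,o)\,\eta(q'\mid q,o,a)>0.$$
Let $E$ be the set of moves. Throughout, we write
$$k=|N|,\qquad n=k|S|,\qquad \ell=|E|,\qquad p=\min_{e\in E}\lambda(e),\qquad K=1/p.$$

## 5 Simulating randomised FSCs

Fix a randomised FSC $\sigma$. A *table* $d$ selects one move $(q,o,\cdot,\cdot)$ for each pair $(q,o)$. In a *random table* these selections are independent, with probabilities $\lambda$. Running $\sigma$ is the same as using a fresh random table at each step.

### 5.1 A natural first approach

We could draw the first $L$ tables in advance. This reproduces $\sigma$ for $L$ steps, so the error in $J_\gamma$ is at most $\gamma^L$. However, this bound is useless as $\gamma\to1$. For average reward we could try to take $L$ larger than the mixing time, but mixing times need not be bounded over $\mathcal U$. We therefore have to understand what happens when the same tables are reused many times before the model reacts.

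### 5.2 Cyclic tapes

A *tape* is a sequence $w=(d_0,\dots,d_{L-1})$ of tables, extended to all integer indices with period $L$. Let $\sigma_{w,\tau}$ be the deterministic FSC that uses table $d_{\tau+t}$ at time $t$. It stores a memory state of $\sigma$ and a position on the tape, so it has $kL$ memory states.

Let $x_w$ be the uniform mixture of $\sigma_{w,0},\dots,\sigma_{w,L-1}$. A *random tape* consists of $L$ independent random tables. Let $x_L$ be the mixed FSC that draws a random tape $w$ and then plays $x_w$.

**Theorem 5.1.** *Let $\varepsilon>0$ and $L\ge 2n^6\ell\,(8/p)^n/\varepsilon^2$. For all $P$, $O$, $r$ and $s_0$ on the state set $S$, and all $\gamma\in(0,1]$,*
$$|J_\gamma(x_L,P)-J_\gamma(\sigma,P)|\le\varepsilon.$$

**Theorem 5.2.** *Let $\varepsilon\in(0,1]$ and $L\ge(1216\,n^4\ell/p)^{4n}/\varepsilon^4$. There is one tape $w$ of length $L$ such that, for all $P$, $O$, $r$ and $s_0$ on the state set $S$:*

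*(a) $|J_\gamma(x_w,P)-J_\gamma(\sigma,P)|\le\varepsilon J_\gamma(\sigma,P)$ for all $\gamma\in(0,1]$.*

*(b) If only one recurrent class is reachable from $(s_0,q_0)$ in the chain that $\sigma$ induces on $S\times N$, then $|J_1(\sigma_{w,\tau},P)-J_1(\sigma,P)|\le\varepsilon J_1(\sigma,P)$ for every $\tau$.*

We first translate the problem to Markov chains. We then give the helper lemmas, and finish with the proofs of both theorems.

### 5.3 Driven chains

For a table $d$, let $\xi_d(e)=1/\lambda(e)$ if $d$ selects $e$, and $\xi_d(e)=0$ otherwise. Then $0\le\xi_d(e)\le K$, and $\mathbb E\xi_d(e)=1$ for a random table.

A *driven chain* is a set $V$ with $|V|\le n$, together with nonnegative $V\times V$ matrices $G_0$ and $(G_e)_{e\in E}$, such that:

- $Y_d:=G_0+\sum_e\xi_d(e)G_e$ is stochastic for every table $d$.
- The mean $M:=G_0+\sum_eG_e$ is irreducible.

Note that $Y_d\le KM$. We write $\mu$ for the stationary distribution of $M$.

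Given a tape, we abbreviate $Y_t=Y_{d_t}$ and $\xi_t=\xi_{d_t}$. A *periodic law* is a sequence $m_t\in\Delta(V)$ with $m_{t+1}=m_tY_t$ and $m_{t+L}=m_t$. A *reward* is a family of nonnegative functions $c_0$ and $(c_e)_{e\in E}$ on $V$. For a reward we put
$$c^t=c_0+\sum_e\xi_t(e)c_e,\qquad c=c_0+\sum_ec_e.$$

Now fix $P$, $O$ and $r$. For $e=(q,o,a,q')$, define on $S\times N$
$$H_e\big((s,q),(s',q')\big)=O(s,o)\lambda(e)P(s,a,s'),\qquad c_e(s,q)=O(s,o)\lambda(e)r(s,a),\tag{1}$$
with all other entries zero, and let $c_0=0$. Then $H=\sum_eH_e$ is the chain induced by $\sigma$, and $c$ is its expected one-step reward. Likewise, $X_t=\sum_e\xi_t(e)H_e$ and $c^t$ are the transition matrix and expected reward under table $d_t$.

**Lemma 5.3.** *Let $\gamma\in(0,1)$ and $v\in S\times N$, and let $V$ be the set reachable from $v$ under $H$. Then $G_e=\gamma H_e$ and $G_0=(1-\gamma)\mathbf 1_V\mathbf e_v$ form a driven chain on $V$. For every tape, it has a periodic law such that every reward satisfies*
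$$\mu c=(1-\gamma)\sum_{j\ge0}\gamma^j\mathbf e_vH^jc,\qquad \frac1L\sum_{t=0}^{L-1}m_tc^t=\frac1L\sum_{\tau=0}^{L-1}(1-\gamma)\sum_{j\ge0}\gamma^j\mathbf e_vX_\tau\cdots X_{\tau+j-1}c^{\tau+j}.$$
*For $v=(s_0,q_0)$ and the reward (1), these two numbers are $J_\gamma(\sigma,P)$ and $J_\gamma(x_w,P)$.*

*Proof.* The set $V$ is closed under every $H_e$, so each $Y_d$ is stochastic on $V$. Under $M$, every state leads to $v$ and is reachable from $v$, so $M$ is irreducible. Substitution shows that $\mu=(1-\gamma)\sum_j\gamma^j\mathbf e_vH^j$ is stationary, and that $m_t=(1-\gamma)\sum_j\gamma^j\mathbf e_vX_{t-j}\cdots X_{t-1}$ is a periodic law. The second identity follows by putting $\tau=t-j$ modulo $L$. □

### 5.4 Helper lemmas

The first lemma is the key step. It says that random tables rarely put much more than the stationary mass on a state, however small that mass is and however long we wait.

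**Lemma 5.4.** *Let $b\ge2$ and $\Gamma_b=\big(b\,(2K)^{1-1/b}\big)^{n-1}$. In any driven chain, let $Y_1,\dots,Y_T$ come from independent random tables. Then for all $T\ge 0$ and $i\in V$,*
$$\|(\mu Y_1\cdots Y_T)(i)\|_b\le\Gamma_b\,\mu(i).$$

*Proof.* We construct a potential $\Phi(f)$ that controls $\mu f$ and does not grow under a random table. Put $\beta=1-1/b$, $\Lambda=b^{1/\beta}K$, and
$$\chi(y)=\max\Big(y^{1/b},\frac{y}{bK^\beta}\Big)=y^{1/b}\max(1,y/\Lambda)^\beta\qquad(y\ge0).$$
Let $z_1<z_2<\dots$ be the distinct masses $\mu(B)$ of nonempty sets $B\subseteq V$. Define
$$\varphi(0)=0,\qquad\varphi(z_1)=z_1,\qquad\varphi(z_{j+1})=\varphi(z_j)\,\chi(z_{j+1}/z_j).$$

*First step.* We show that $z/\Gamma_b\le\varphi(z)\le z$ for every mass $z$. For $y\ge1$ we have $\chi(y)/y=\min(y,\Lambda)^{-\beta}\le1$. Since $\Gamma_b=(2\Lambda)^{\beta(n-1)}$, it suffices to show
$$\prod_j\min(z_{j+1}/z_j,\Lambda)\le(2\Lambda)^{n-1}.\tag{2}$$
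Order the masses of the single states as $\mu_1\le\mu_2\le\dots$, and let $\Sigma_l=\mu_1+\dots+\mu_l$. These partial sums are among the $z_j$, and they run from $z_1$ to $1$. Consider the factors of (2) between $\Sigma_{l-1}$ and $\Sigma_l$.

- If $\mu_l\le\Sigma_{l-1}$, their product is at most $\Sigma_l/\Sigma_{l-1}\le2$.
- Otherwise, no set has mass strictly between $\Sigma_{l-1}$ and $\mu_l$. This gap contributes a single factor, which is at most $\Lambda$. The others contribute at most $\Sigma_l/\mu_l\le2$.

There are at most $n-1$ such groups of factors, which proves (2).

*Second step.* For masses $z>0$ and $z'\ge0$ we have
$$\varphi(z')\le\varphi(z)\,\chi(z'/z).\tag{3}$$
For $z'\ge z$ this follows from $\chi(y)\chi(y')\le\chi(yy')$, which holds for $y,y'\ge1$. For $0<z'<z$, the bound $\chi(y)\ge y^{1/b}$ gives $\varphi(z)\ge\varphi(z')(z/z')^{1/b}$, which is (3). The case $z'=0$ is trivial.

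*Third step.* For $f\ge0$ on $V$, define
$$\Phi(f)=\inf\Big\{\sum_{B\neq\emptyset}a_B\,\varphi(\mu(B)):\ a_B\ge0,\ f=\sum_{B\ne\emptyset}a_B\mathbf 1_B\Big\}.$$
This function is subadditive and positively homogeneous. By the first step, $\mu f\le\Gamma_b\Phi(f)$ and $\Phi(\mathbf 1_{\{i\}})\le\mu(i)$. We claim that, if $Y$ comes from a random table,
$$\|\Phi(Yf)\|_b\le\Phi(f).\tag{4}$$
By Minkowski's inequality, it is enough to show $\|\Phi(Y\mathbf 1_B)\|_b\le\varphi(z)$ for each nonempty $B$, where $z=\mu(B)$.

Let $g=Y\mathbf 1_B$ and $\rho=\mu g/z$. Since $Y\le KM$ and $\mathbb EY=M$, we have $\rho\le K$ and $\mathbb E\rho=1$. Since $0\le g\le1$, we can write $g=\int_0^1\mathbf 1_{B_u}\,du$ with $B_u=\{g>u\}$, so that $\int_0^1\mu(B_u)/z\,du=\rho$.

Suppose $\rho>0$. The tangent to $y^{1/b}$ at $\rho$ is $y\mapsto\beta\rho^{1/b}+y/(b\rho^\beta)$. By concavity, and because $\rho\le K$, it lies above both terms in the definition of $\chi$. Using (3),
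$$\Phi(g)\le\int_0^1\varphi(\mu(B_u))\,du\le\varphi(z)\int_0^1\chi\big(\mu(B_u)/z\big)\,du\le\varphi(z)\,\rho^{1/b}.$$
If $\rho=0$, then $g=0$ and the same bound holds. Taking $b$-th moments proves the claim.

Finally, apply (4) to $Y_1$ conditionally on $Y_2,\dots,Y_T$, then to $Y_2$, and so on. This gives
$$\|\mu Y_1\cdots Y_T\mathbf 1_{\{i\}}\|_b\le\Gamma_b\|\Phi(Y_1\cdots Y_T\mathbf 1_{\{i\}})\|_b\le\Gamma_b\,\mu(i).\qquad\square$$

Solutions of the Poisson equation can be arbitrarily large in slow chains. However, their variation is small when it is weighted by the stationary flow.

**Lemma 5.5.** *If $f\ge0$ and $h-Mh=f-\mu f$, then*
$$\sum_{i,j}\mu(i)M(i,j)\,|h(j)-h(i)|\le2(n-1)\,\mu f.$$

*Proof.* Let $y<y'$ be consecutive values of $h$, and let $B=\{h\ge y'\}$. Let $F_B=\sum_{i\in B,j\notin B}\mu(i)M(i,j)$ be the flow out of $B$. By stationarity, it equals the flow into $B$. The sum in the lemma is therefore $\sum2(y'-y)F_B$, taken over at most $n-1$ pairs $(y,y')$.

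Put $\psi=\max(h,y')$. For $i\notin B$ we have $(M\psi-\psi)(i)\ge0$. For $i\in B$,
$$(M\psi-\psi)(i)=(Mh-h)(i)+\sum_{j\notin B}M(i,j)\big(y'-h(j)\big)\ge-f(i)+(y'-y)\sum_{j\notin B}M(i,j).$$
Since $\mu(M\psi-\psi)=0$, we get $(y'-y)F_B\le\mu f$. □

We now measure the quality of a tape for a given driven chain. For $v,i\in V$ and $e\in E$, let
$$W_{\tau,t}(v,i)=\frac{\mu(v)}{\mu(i)}(Y_\tau\cdots Y_{t-1})(v,i),\qquad D_\tau(v,i,e)=\frac1L\sum_{t=\tau}^{\tau+L-1}W_{\tau,t}(v,i)\big(\xi_t(e)-1\big).$$
Let $D_\tau=\max_{v,i,e}|D_\tau(v,i,e)|$. The *discrepancy* of the tape is $D=\frac1L\sum_{\tau=0}^{L-1}D_\tau$. Each $D_\tau$ involves only one pass over the tape. The next lemma shows that this controls infinitely many passes.

**Lemma 5.6.** *If $D\le1/(4n^2)$, then every periodic law and every reward satisfy*
$$\Big|\frac1L\sum_{t=0}^{L-1}m_tc^t-\mu c\Big|\le4n^2D\,\mu c.$$

*Proof.* All sums over time are over one period. Let $\bar m=\frac1L\sum_tm_t$, and define
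$$F(i,e)=\frac1L\sum_t\frac{m_t(i)}{\mu(i)}\big(\xi_t(e)-1\big),\qquad Q_\tau=\sum_v\frac{m_\tau(v)}{\mu(v)}.$$
Let $F=\max_{i,e}|F(i,e)|$ and $Q=\frac1L\sum_\tau Q_\tau$.

Starting the period at $\tau$ gives $F(i,e)=\sum_v\frac{m_\tau(v)}{\mu(v)}D_\tau(v,i,e)$. So $\sqrt F\le\sqrt{Q_\tau D_\tau}$ for every $\tau$. Averaging over $\tau$ and applying Cauchy–Schwarz gives
$$F\le QD.\tag{5}$$

Take $f\ge0$, and let $h$ solve its Poisson equation. We have $\sum_tm_th=\sum_tm_tY_th$ by periodicity, and the rows of $Y_t-M$ sum to zero. Hence
$$\bar mf-\mu f=\frac1L\sum_tm_t(Y_t-M)h=\sum_{i,j,e}F(i,e)\,\mu(i)G_e(i,j)\big(h(j)-h(i)\big).$$
Since $\sum_eG_e\le M$, Lemma 5.5 yields
$$|\bar mf-\mu f|\le2(n-1)F\,\mu f.\tag{6}$$

We first apply (6) to $f(v)=1/\mu(v)$, for which $\bar mf=Q$ and $\mu f\le n$. Together with (5), this gives $Q\le n+2n^2QD\le n+Q/2$. So $Q\le2n$, and $F\le2nD$.

We then apply (6) to $f=c$. We also have
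$$\Big|\frac1L\sum_tm_tc^t-\bar mc\Big|=\Big|\sum_{i,e}F(i,e)\,\mu(i)c_e(i)\Big|\le F\,\mu c.$$
The total error is at most $(2n-1)F\,\mu c\le4n^2D\,\mu c$. □

**Lemma 5.7.** *For a fixed driven chain, a random tape, and $b\ge2$,*
$$\mathbb E\,D_\tau(v,i,e)^2\le\frac{(8K)^n}{8L},\qquad\|D_\tau(v,i,e)\|_b\le\frac{(2bK)^n}{2\sqrt L}.$$

*Proof.* The tables $d_\tau,\dots,d_{\tau+L-1}$ are independent, so the $L$ terms of $D_\tau(v,i,e)$ are martingale differences. We have $W_{\tau,t}(v,i)\le(\mu Y_\tau\cdots Y_{t-1})(i)/\mu(i)$, so $\|W_{\tau,t}(v,i)\|_b\le\Gamma_b$ by Lemma 5.4. The factor $\xi_t(e)-1$ is independent of $W_{\tau,t}$, and both its variance and its absolute value are at most $K$.

The first bound follows from orthogonality and $\Gamma_2^2=(8K)^{n-1}$. The second follows from Proposition 3.1 and $\Gamma_b\le(2bK)^{n-1}$. □

**Lemma 5.8.** *If $L\ge2n^2\ell K$, there is a tape of length $L$ with $D\le2\,(152\,n^4\ell K)^nL^{-1/4}$ for all driven chains simultaneously.*

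*Proof.* We may take $V=\{1,\dots,|V|\}$. For a matrix $G$, write $\hat G(i,j)=\mu(i)G(i,j)/\mu(j)$. Since $\mu(i)M(i,j)\le\mu(j)$, the matrices $\hat G_0$ and $\hat G_e$ have entries in $[0,1]$, and $\hat Y_t$ has entries in $[0,K]$. Moreover, $W_{\tau,t}=\hat Y_\tau\cdots\hat Y_{t-1}$.

*First step.* We show that $W_{\tau,t}(v,i)\le L^{2n}$ for every tape, whenever $t-\tau\le L$. Expand the product as a sum over paths. Split a path into a loop that ends at its last visit to $v$, one step to a new state, a loop that ends at its last visit to that state, and so on. There are $j\le n-1$ connecting steps, with at most $(Ln)^j$ choices for their times and targets.

Each connecting step has weight at most $K$. The loops at a given state in a given time interval have total weight at most a diagonal entry of some $W_{t',t''}$. Such an entry is a transition probability, so it is at most 1. Therefore $W_{\tau,t}(v,i)\le\sum_{j<n}(LnK)^j\le L^{2n}$.

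*Second step.* Suppose two driven chains have the same $V$, and the entries of their matrices $\hat G_0,\hat G_e$ differ by at most $\zeta=L^{-4n-4}$. Then the entries of $\hat Y_t$ differ by at most $2\ell K\zeta$. Replacing one factor at a time, the entries of $W_{\tau,t}$ differ by at most $L\cdot n^2L^{4n}\cdot2\ell K\zeta\le L^{-2}$. So the values $D_\tau(v,i,e)$ differ by at most $K/L^2\le1/L$.

*Third step.* For each size $|V|\le n$, divide the cube of possible entries of $\hat G_0,\hat G_e$ into cells of side $\zeta$. There are at most $L^{(4n+4)n^2(\ell+1)}\le L^{16n^3\ell}$ cells per size. Choose one driven chain from each cell that contains one. The chosen chains give at most $n\cdot L^{16n^3\ell}\cdot Ln^2\ell\le L^{19n^3\ell}$ random variables $D_\tau(v,i,e)$.

Take $b=19n^3\ell\log_2L$, so that the $b$-th root of this count is at most 2. By Lemma 5.7, the largest absolute value among these variables has expectation at most $(2bK)^n/\sqrt L$. Fix a tape for which it is at most this bound. By the second step, every driven chain then has
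$$D\le(2bK)^n/\sqrt L+1/L\le2(2bK)^n/\sqrt L.$$
The lemma follows from $\log_2L\le4nL^{1/(4n)}$. □

### 5.5 Proving the theorems

*Proof of Theorem 5.1.* Let $\gamma<1$, and take the driven chain of Lemma 5.3 with $v=(s_0,q_0)$. Every tape satisfies
$$|J_\gamma(x_w,P)-J_\gamma(\sigma,P)|\le4n^2D.$$
Indeed, this follows from Lemma 5.6 if $4n^2D\le1$, and otherwise it holds because both rewards lie in $[0,1]$.

By Lemma 5.7, $\mathbb ED_\tau^2\le n^2\ell(8K)^n/(8L)$ for every $\tau$. Averaging over the tape gives
$$|J_\gamma(x_L,P)-J_\gamma(\sigma,P)|\le4n^2\,\mathbb ED\le\sqrt{2n^6\ell(8K)^n/L}\le\varepsilon.$$
The bound does not depend on $\gamma$, so letting $\gamma\to1$ covers $J_1$. □

*Proof of Theorem 5.2.* Take the tape of Lemma 5.8. For every driven chain it has $D\le2\varepsilon/8^n\le\varepsilon/(4n^2)$. Part (a) follows from Lemmas 5.3 and 5.6, and a limit $\gamma\to1$.

For (b), let $V_0$ be the set reachable from $(s_0,q_0)$ under $H$, and let $C$ be its recurrent class. The controllers $\sigma_{w,\tau}$ all induce the same Markov chain on $V_0\times\mathbb Z_L$, with different initial states. Let $\mathcal C$ be any recurrent class of this chain.

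We first show that $\mathcal C\subseteq C\times\mathbb Z_L$. Suppose $(v,\tau)\in\mathcal C$ with $v\notin C$. Apply Lemma 5.3 with this $v$, and with the reward $c_0=\mathbf 1_{\{v\}}$, $c_e=0$. As $\gamma\to1$, $\mu c$ tends to 0, because $v$ is transient for $H$. On the other hand, $\frac1L\sum_tm_tc^t$ stays bounded away from 0, because $(v,\tau)$ is recurrent. This contradicts Lemma 5.6.

Now consider the driven chain on $C$ with $G_0=0$ and $G_e=H_e$, and the reward (1). Here $\mu c=J_1(\sigma,P)$. The stationary distribution of $\mathcal C$ gives mass $1/L$ to each tape position, and conditioning on position $t$ gives a periodic law $m_t$. The stationary reward of $\mathcal C$ is $\frac1L\sum_tm_tc^t$, which is within $\varepsilon\mu c$ of $\mu c$ by Lemma 5.6. Since $J_1(\sigma_{w,\tau},P)$ is a convex combination of such stationary rewards, (b) follows. □

We can now answer the question from the introduction.

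**Corollary 5.9.** *For every RPOMDP with static uncertainty, and with no condition on $\mathcal U$,*
$$\lim_{k\to\infty}\ \sup_{x\in\Delta(\Pi_{FSC_k})}\ \inf_{P\in\mathcal U}J_1(x,P)=\sup_{\sigma\text{ randomised FSC}}\ \inf_{P\in\mathcal U}J_1(\sigma,P).$$
*Moreover, if a randomised FSC is $\varepsilon'$-Blackwell optimal, then for every $\varepsilon>0$ some mixed FSC is $(\varepsilon'+\varepsilon)$-Blackwell optimal, on the same range of discount factors.*

*Proof.* The limit exists, since unused memory states can be added. Theorem 5.1 holds for all $P$ and $\gamma$ at once, which gives the inequality $\ge$ and the second statement.

Conversely, a mixed FSC can be written as a randomised FSC. Take the disjoint union of the controllers in its support, and add an initial memory state that draws one of them and performs its first move. □

## 6 Limits of the simulation

### 6.1 Exponential memory is necessary

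The next result applies to all mixed FSCs, including those designed for the given RPOMDP. The idea is that the controller and the model together can count very long runs of an unlikely coin toss.

**Theorem 6.1.** *Let $k,j\ge1$ and $p\in(0,\frac12]$. There is an RPOMDP with $j+2$ states, three actions, one observation and $|\mathcal U|=2$ in which:*

*(a) a randomised FSC with $k$ memory states and smallest move probability $p$ has worst-case average reward at least $4/5$;*

*(b) every mixed FSC with at most $p^{-kj}/(100j)$ memory states has worst-case average reward at most $3/5$.*

*Proof.* The states are the counter values $0,\dots,j-1$, starting at 0, and two absorbing states *win* and *lose*. The reward is 1 in *win* and 0 elsewhere. Action *reset* sets the counter to 0, *wait* leaves it unchanged, and *count* adds 1 modulo $j$. Playing *count* at value $j-1$ is an *overflow*.

Let $u=p^{kj}$, and let $\zeta>0$ be small. At every step before absorption, a clock rings with probability $\zeta\kappa$. If it does not ring and the step is an overflow, the overflow is detected with probability $\zeta$. If neither happens, the counter is updated as above. The two transition functions are:

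- $P_1$: $\kappa=u/10$, detection leads to *win*, and the clock leads to *lose*.
- $P_2$: $\kappa=10u$, the clock leads to *win*, and detection leads to *lose*.

There is only one observation, so the action sequence is independent of these events. Fix an action sequence. Let $\omega_t$ be the number of overflows it would cause before time $t$ without absorption, and suppose $\omega_t/t\to f$. The clock comes first with probability
$$\sum_{t\ge0}\zeta\kappa(1-\zeta\kappa)^t(1-\zeta)^{\omega_t}.$$
For each $\delta>0$ we have $|\omega_t-ft|\le\delta t+O(1)$. Comparing with geometric series shows that the sum tends to $\kappa/(\kappa+f)$ as $\zeta\to0$. So the average rewards under $P_1$ and $P_2$ tend to
$$\frac{f}{f+u/10}\qquad\text{and}\qquad\frac{10u}{f+10u}.\tag{7}$$

The randomised FSC has memory states $0,\dots,k-1$, starting at 0. With probability $1-p$ it plays *reset* and moves to 0. With probability $p$, a *success*, it adds 1 to its memory modulo $k$. In that case it plays *count* if its memory was $k-1$, and *wait* otherwise.

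An overflow occurs exactly when the length of the current run of successes is a positive multiple of $kj$. By the ergodic theorem, $f=(1-p)u/(1-u)\in[u/2,u]$ almost surely. By (7) and dominated convergence, both of its rewards have a limit of at least $5/6$.

For a deterministic FSC with $k'\le1/(100ju)$ memory states, the pair of memory state and counter evolves deterministically in a set of size $k'j$. Hence either $f=0$ or $f\ge1/(k'j)\ge100u$. In both cases the two numbers in (7) sum to at most $12/11$.

There are finitely many such controllers. So for small enough $\zeta$, (a) holds and the two rewards of each such controller sum to at most $6/5$. This bound on the sum passes to mixtures, which gives (b). □

Fix $\varepsilon<1/5$ and the number of observations. Theorems 5.1 and 6.1 then show that, for $p\le\frac12$, the worst-case memory cost is $\Theta(k|S|\log(1/p))$ bits. The ratio between the upper and lower bounds on the number of bits tends to 1 as $|S|\to\infty$ and $p\to0$.

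### 6.2 Dynamic uncertainty

Under *dynamic* uncertainty, nature picks a new $P\in\mathcal U$ at every step, based on past states and actions. It can then use more memory than the tape was designed for.

**Proposition 6.2.** *There is a two-state RPOMDP with dynamic uncertainty in which a randomised FSC with one memory state guarantees average reward $1/2$, while every mixed FSC has worst-case average reward 0.*

*Proof.* Let $S=A=\{0,1\}$, with one observation. Let $r(s,a)=1$ if $s=a$ and $r(s,a)=0$ otherwise, and let $\mathcal U$ contain all transition functions. Playing uniformly at random earns $1/2$ in expectation at every step, whatever nature does.

Given $k$, put $T=2\cdot k!$. Every deterministic FSC with $k$ memory states has $a_t=a_{t-T}$ for all $t\ge T+k$. Nature can enforce $s_t=1-a_{t-T}$ for all $t\ge T$. Against this, every mixture of such controllers earns 0 from time $T+k$ onwards. □

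## 7 Discussion

Some quantitative questions remain. The base of the exponential lies between $1/p$ and $8/p$, and we do not know its exact value for fair coins. We also make no claim that the dependence on $\varepsilon$ is optimal.

The tape of Theorem 5.2 is found by a probabilistic argument, and it is longer than the random tape of Theorem 5.1. It would be useful to construct it explicitly, and to decide whether the factor $n^{O(n)}$ in its length is needed.

Corollary 5.9 compares two classes of finite-memory policies. It does not say that either class approaches the value of policies with unbounded memory.

## 8 Conclusion

We asked what an agent in an RPOMDP gives up by using mixed FSCs instead of randomised ones. Under static uncertainty, the loss in reward can be made arbitrarily small, for every uncertainty set and for discounted and average reward together. The price is $\Theta(k|S|\log(1/p))$ bits of memory in the worst case. Under dynamic uncertainty, the loss can persist for every memory bound.
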